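\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}

\title[Stable finite convergence of sparse moment relaxations]{Stable finite convergence of moment relaxations with correlative sparsity and nondegenerate minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when a moment relaxation of fixed order solves a correlatively sparse polynomial optimization problem exactly for all small perturbations of its objective. We assume a connected clique cover with the running intersection property, Archimedean constraints, the classical nondegeneracy conditions at the minimizers, and that the constraints of a clique are inactive wherever two minimizers coincide on it. Then such an order exists if and only if any two minimizers differ on a connected set of variables or, equivalently, measures on the minimizers are determined by their clique marginals. In this case the flat rank conditions of Fantuzzi and Fuentes also hold at a fixed order for all nearby objectives. Otherwise, every order is inexact for some arbitrarily small perturbation. For constraints of degree at most two, a measure charging all minimizers can pass the sparse rank test at a lower level than the dense one only in this unstable case. When no constraint is active at a minimizer, we also give a linear matrix inequality whose feasibility is necessary, and whose strict feasibility is sufficient, for finite convergence of the unperturbed problem.
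\end{abstract}

\maketitle

\section{Introduction}

The dense moment-sum-of-squares hierarchy for a polynomial optimization problem (POP) with Archimedean constraints terminates after finitely many steps if all minimizers are nondegenerate, however many there are \cite{Marshall,Nie14}. Large problems can only be treated with sparse versions of the hierarchy \cite{Waki,Lasserre}, and one would like to know how much of this guarantee survives.

Fantuzzi and Fuentes \cite{FF} gave rank conditions that certify the exactness of a correlatively sparse relaxation and allow its minimizers to be extracted. They observed two phenomena without a dense counterpart. A moment vector satisfying their conditions can have many representing measures, and the sparse conditions can hold at a lower order than the dense ones. They asked in which regimes the second phenomenon occurs.

We show that the first phenomenon decides whether finite convergence is robust. Under the assumptions of Section~\ref{ss:results}, a sparse relaxation of some fixed order is exact on a whole neighborhood of the objective precisely when this nonuniqueness is absent. We also show, for quadratic constraints, that the second phenomenon requires the first.

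\subsection{Sparse relaxations and flat rank conditions}
Let the \emph{cliques} $\Delta_1,\dots,\Delta_m$ cover $[n]=\{1,\dots,n\}$. We write $x_\Delta$ for the subvector of $x\in\R^n$ indexed by $\Delta$, and $Y_\Delta$ for the corresponding projection of a set $Y\subseteq\R^n$. Given polynomials $f_i$ and polynomial vectors $g_i=(g_{i,l})_l$ in $x_{\Delta_i}$, put
\[
K_i=\{z\in\R^{\Delta_i}: g_i(z)\ge0\},\qquad K=\{x\in\R^n: x_{\Delta_i}\in K_i\ \forall i\},
\]
and consider
\begin{equation}\label{e:pop}\tag{POP}
f^*=\min_{x\in K}f(x),\qquad f(x)=\sum_{i=1}^m f_i(x_{\Delta_i}).
\end{equation}
Let $\cP_d$ be the span of the monomials of degree at most $d$ whose variables lie in a single clique. The relaxation of order $\omega$ optimizes over linear functionals $L_y$ on $\cP_{2\omega}$, with moments $y_\alpha=L_y(x^\alpha)$:
\begin{equation}\label{e:mom}\tag{MOM}
f^*_\omega=\inf\big\{L_y(f):\ y_0=1,\ \M^\omega_{\Delta_i}(y)\succeq0,\ \M^\omega_{\Delta_i}(g_iy)\succeq0\ \ \forall i\big\}.
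\end{equation}
Here $\M^\omega_\Delta(y)$ and $\M^\omega_\Delta(gy)$ are the usual moment and localizing matrices in the variables $x_\Delta$, and $2\omega$ is at least the degree of all data. The relaxation is \emph{exact} if $f^*_\omega=f^*$.

The cover has the \emph{running intersection property} if
\begin{equation}\label{e:rip}\tag{RIP}
\text{for each $i>1$ there is $j<i$ with }\ \Delta_i\cap(\Delta_1\cup\dots\cup\Delta_{i-1})\subseteq\Delta_j .
\end{equation}
Joining each $i>1$ to one such $j$ gives a \emph{clique tree} $T$ on $[m]$, which we fix. An edge $ij$ of $T$ has the \emph{overlap} $S_{ij}=\Delta_i\cap\Delta_j$. With $d_i=\max\{1,\lceil\frac12\deg g_i\rceil\}$, we call $y$ \emph{flat at level $t$} if, for all cliques and all edges,
\begin{equation}\label{e:flat}
\rank\M^t_{\Delta_i}(y)=\rank\M^{t-d_i}_{\Delta_i}(y),\qquad
\rank\M^t_{S_{ij}}(y)=\rank\M^{t-1}_{S_{ij}}(y).
\end{equation}
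It is proved in \cite{FF} that if an optimal $y$ is flat at a level $t\le\omega$ with $2t\ge\deg f$, then \eqref{e:mom} is exact. Minimizers are then obtained by concatenating, in all compatible ways, the atoms extracted from the cliques.

\subsection{Main results}\label{ss:results}
Fix $d\ge\deg f$. We call \eqref{e:mom} \emph{stably exact} at an order $\omega\ge d/2$ if it is exact at that order for every objective in a neighborhood of $f$ in $\cP_d$. The constraints are not perturbed.

The \emph{sparsity graph} $G$ has vertex set $[n]$, and two vertices are adjacent if they lie in a common clique. Let $X$ be the set of minimizers of \eqref{e:pop}, let $D(x,x')=\{k:x_k\ne x'_k\}$, and define
\[
\nu=\max_{x,x'\in X}\ \big(\text{number of connected components of $D(x,x')$ in $G$}\big).
\]
Thus $\nu\le1$ means that any two distinct minimizers differ on a connected set of variables. We use the following assumptions.
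\begin{enumerate}[label=(A\arabic*)]
\item The cover satisfies \eqref{e:rip}, $G$ is connected, $K\neq\varnothing$, and each $g_i$ generates an Archimedean quadratic module in $\R[x_{\Delta_i}]$.
\item At every minimizer the active constraints have linearly independent gradients, and strict complementarity and the second order sufficient condition hold. A constraint repeated in several cliques is counted once.
\item If two distinct minimizers $x,x'$ satisfy $x_{\Delta_i}=x'_{\Delta_i}$, then $g_i(x_{\Delta_i})>0$.
\end{enumerate}
If $G$ is disconnected, the problem splits into independent ones. Assumption (A2) is that of Nie's theorem \cite{Nie14}; together with compactness, it makes $X$ finite. Assumption (A3) holds if no constraint is active at a minimizer. It also holds, with arbitrary active constraints, if distinct minimizers have distinct projections on every clique.

\begin{theorem}\label{t:main}
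Under {\rm(A1)--(A3)}, the following statements are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item The relaxation \eqref{e:mom} is stably exact at some order.
\item There are $\omega_0$ and a neighborhood $U$ of $f$ in $\cP_d$ such that, for every objective in $U$ and every $\omega\ge\omega_0$, the relaxation is exact and all its optimal solutions are flat at level $\omega-1$.
\item $\nu\le1$.
\item Distinct probability measures on $X$ never have the same clique marginals.
\item $|X|=\sum_{i\in[m]}|X_{\Delta_i}|-\sum_{ij\in T}|X_{S_{ij}}|$, where the last sum is over the edges of $T$.
\end{enumerate}
\end{theorem}

For $m=1$, both (A3) and (c) hold automatically. Dense relaxations are therefore stably exact under (A1) and (A2), and the instability is caused by sparsity. It concerns exactness and its certification; we do not claim that the resulting gaps are large.

Condition (e) can be tested after solving one relaxation. Suppose that a flat $y$ lies in the relative interior of the optimal set. Then each minimizer occurs with positive weight in a convex decomposition of $y$, so its clique projections are among the extracted atoms. The algorithm of \cite{FF} therefore returns $X$, and the cardinalities on the right of (e) are the ranks in \eqref{e:flat}.

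When $\nu$ is large, a modest enlargement of the cliques cannot restore stability.

\begin{corollary}\label{c:size}
Assume {\rm(A1)--(A3)}. Take another cover satisfying \eqref{e:rip} such that each $\Delta_i$ lies in one of its cliques. If the relaxation built from this cover and the same constraints is exact at a fixed order for all objectives near $f$ in $\cP_d$, then one of its cliques has at least $\nu$ elements.
\end{corollary}

Section~\ref{ss:lrs} gives a chain problem that is exact at order two, but for which every stably exact semidefinite relaxation has superpolynomial size.

The number $\nu$ also governs the comparison between sparse and dense rank tests raised in \cite[\S5.2.4]{FF}. Take a probability measure with support $X$. Let $t_{\rm sp}$ be the first level at which its moments satisfy \eqref{e:flat}, and let $t_{\rm den}$ be the corresponding level for the single clique $[n]$. These are the earliest levels at which the two tests can succeed for a solution that encodes all minimizers. They may be smaller than the orders needed for exactness.

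\begin{theorem}\label{t:levels}
Assume that \eqref{e:rip} holds, that $X$ is finite and nonempty, and that all constraints have degree at most two. Then
\[
\nu+1\le t_{\rm den}\le\nu\,(t_{\rm sp}-1)+1 .
\]
In particular, $t_{\rm sp}<t_{\rm den}$ if $\nu\ge t_{\rm sp}$, while $t_{\rm den}\le t_{\rm sp}$ if $\nu\le1$. If {\rm(A1)--(A3)} also hold and $t_{\rm sp}<t_{\rm den}$, then \eqref{e:mom} is not stably exact at any order.
\end{theorem}

When $\nu\ge2$, the unperturbed hierarchy may or may not converge finitely. To distinguish these cases, we seek symmetric matrices $P_{ij}(s)=-P_{ji}(s)$, indexed by $S_{ij}$ and given for every edge $ij$ and every $s\in X_{S_{ij}}$, such that
\begin{equation}\label{e:lmi}
\nabla^2f_i(a)+\sum_{j:\,ij\in T}P_{ij}(a_{S_{ij}})\succeq0
\qquad\forall i\in[m],\ \forall a\in X_{\Delta_i}.
\end{equation}
The matrices in the sum are padded with zeros.

\begin{theorem}\label{t:lmi}
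Assume {\rm(A1)}, {\rm(A2)}, and that no constraint is active at a minimizer. If \eqref{e:mom} is exact at some order, then \eqref{e:lmi} is feasible. If \eqref{e:lmi} is feasible with all inequalities strict, then for all large $\omega$ the relaxation is exact and all its optimal solutions are flat at level $\omega-1$.
\end{theorem}

The system \eqref{e:lmi} can be infeasible, even on an open set of objectives with a given symmetry (Section~\ref{ss:sym}). Our results have three limitations. They give no explicit value for $\omega_0$. They do not decide the case in which \eqref{e:lmi} is feasible but not strictly feasible. Finally, (A3) cannot be omitted from Theorem~\ref{t:main} (Section~\ref{ss:A3}).

\subsection{Relation to previous work}
For dense relaxations, finite convergence under (A2) rests on Scheiderer's local--global principle \cite{Scheiderer}, through the work of Marshall \cite{Marshall} and Nie \cite{Nie14}. Kriel and Schweighofer \cite{KS} bound the order uniformly over objectives with well separated interior minimizers and uniform growth, and Huang \cite{Huang} gives an explicit bound under (A2). The stability of exact semidefinite relaxations of quadratic problems is studied in \cite{CAPT}. These results do not address correlative sparsity.

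For sparse relaxations, Nie, Qu, Tang and Zhang \cite{NQTZ} characterize tightness through splittings of $f-f^*$ into clique polynomials, and use optimality conditions to certify a given nonnegative splitting. Our task is to decide whether such splittings exist with locally bounded degree. The rank tests in \cite{Lasserre,NQTZ,FF} and the extendability results of Sun \cite{Sun} start from a solution of the relaxation, whereas Theorem~\ref{t:main}(b) guarantees in advance that the test of \cite{FF} succeeds. Whether sparse relaxations generically permit the extraction of multiple minimizers is asked in \cite[\S1]{FF2}. Section~\ref{ss:sym} shows that the answer is negative if genericity is taken within a symmetry class.

The equivalence of (c), (d) and (e) is a form of known facts about decomposable log-linear models \cite{Lauritzen,Dobra}. What is new is their equivalence with (a) and (b). Our leaf-by-leaf splitting follows Grimm, Netzer and Schweighofer \cite{GNS}, and the passage from local to global certificates is modeled on \cite{Scheiderer}. The link between flatness and interpolation used for Theorem~\ref{t:levels} comes from \cite{BM}.

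The main difficulty is the following. A perturbation typically separates minimizers that shared a clique projection, so the clique polynomials in a certificate can have arbitrarily close zeros. Their limits are then degenerate, although the problem itself is not. We handle this with a local--global principle whose degree bound survives the collision of zeros (Section~\ref{s:lg}). When $\nu\ge2$, such collisions can be forced on both sides of an overlap, and the two resulting degeneracies are incompatible (Section~\ref{ss:unstable}).

\section{Preliminaries}

\subsection{Clique trees and messages}
We use three standard consequences of \eqref{e:rip}.
First, the cliques meeting a connected set $D\subseteq[n]$ form a subtree $T(D)$ of $T$.
Second, deleting an edge $ij$ splits $T$ into two \emph{sides}, and the variables occurring on both sides are exactly those in $S_{ij}$.
Third, if a family of subtrees has no $k+1$ pairwise disjoint members, then some set of at most $k$ nodes meets all its members \cite{GL}.

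\emph{Messages} are functions $\psi_{ij}=-\psi_{ji}$ of $x_{S_{ij}}$, given for all edges of $T$. Sums $\sum_j\psi_{ij}$ run over the neighbors of $i$. Adding this sum to the $i$th clique term, for every $i$, does not change the total.

\subsection{Certificates}\label{ss:cert}
Put $g_{i,0}=1$. Let $Q_i^\omega$ be the cone of sums $\sum_l\sigma_lg_{i,l}$ in which each $\sigma_l$ is a sum of squares in $\R[x_{\Delta_i}]$ and each term has degree at most $2\omega$. Let $Q^\omega=\sum_iQ_i^\omega$. Then $y$ is feasible for \eqref{e:mom} if and only if $y_0=1$ and $L_y\ge0$ on $Q^\omega$.

Suppose all constraints are strict at some point. The uniform probability measure on a small ball around it gives a strictly feasible $y$. Semidefinite duality then gives, for every objective,
\begin{equation}\label{e:dual}
f^*_\omega=f^*\quad\Longrightarrow\quad f-f^*\in Q^\omega .
\end{equation}

Under (A1), Putinar's theorem \cite{Putinar} states that every polynomial that is positive on $K_i$ belongs to some $Q_i^\omega$. The order is locally uniform: among polynomials of bounded degree, the positive ones form an open set, so each lies in the interior of a simplex with positive vertices.

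\subsection{The set of minimizers}
In this subsection \eqref{e:rip} holds and $X$ is finite and nonempty.

\begin{lemma}\label{l:swap}
Let $x,x'\in X$. Replacing the entries of $x$ by those of $x'$ on any union of components of $D(x,x')$ gives a minimizer. If $x$ and $x'$ agree on $S_{ij}$, then the point equal to $x$ on one side of $ij$ and to $x'$ on the other is a minimizer. If in addition $\nu\le1$, then $x$ and $x'$ agree on all cliques of one side.
\end{lemma}

\begin{proof}
A clique meets at most one component. Hence the new point agrees with $x$ or with $x'$ on each clique, so it is feasible, and the changes in $f$ caused by the individual components add up. These changes are nonnegative and their total is zero, so they all vanish. If $D(x,x')$ avoids $S_{ij}$, each of its components occurs on only one side. This gives the last two claims.
\end{proof}

\begin{lemma}\label{l:home}
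For every $x\in X$ there is a set of at most $\nu$ cliques such that no other minimizer agrees with $x$ on all of them.
\end{lemma}

\begin{proof}
Consider the nonempty connected sets of the form $D(x,x')$ with $x'\in X$. If $k$ of them have disjoint subtrees, we can make the $k$ corresponding changes to $x$ simultaneously. By the additivity just used, the result is a minimizer whose difference from $x$ has $k$ components. Thus $k\le\nu$, and some set of at most $\nu$ cliques meets all the sets considered. By Lemma~\ref{l:swap}, these sets include every component of every $D(x,x')$.
\end{proof}

\begin{lemma}\label{l:cde}
Statements {\rm(c)}, {\rm(d)} and {\rm(e)} of Theorem~\ref{t:main} are equivalent.
\end{lemma}

\begin{proof}
Let $V_i\subseteq\R^X$ consist of the functions $\sum_{k\le i}\varphi_k(x_{\Delta_k})$. A signed measure on $X$ has zero clique marginals if and only if it annihilates $V_m$. Hence (d) means that $V_m=\R^X$.

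Let $ij$ be the edge with $j<i$. The cliques $1,\dots,i-1$ lie on the side of $j$. By Lemma~\ref{l:swap}, the elements of $V_{i-1}$ that are also functions of $x_{\Delta_i}$ are exactly the functions of $x_{S_{ij}}$. Therefore $\dim V_i=\dim V_{i-1}+|X_{\Delta_i}|-|X_{S_{ij}}|$, and (d) is equivalent to (e).

If $\nu\le1$, then $V_m$ contains the indicator function of each minimizer by Lemma~\ref{l:home}. If $\nu\ge2$, choose two components $D_1,D_2$ of some $D(x,x')$. For $a,b\in\{0,1\}$, define the minimizer
\begin{equation}\label{e:four}
x^{ab}=x+a\,(x'-x)\mathbf 1_{D_1}+b\,(x'-x)\mathbf 1_{D_2},
\end{equation}
where products are entrywise. Then $\frac12(\delta_{x^{00}}+\delta_{x^{11}})$ and $\frac12(\delta_{x^{10}}+\delta_{x^{01}})$ have the same clique marginals.
\end{proof}

\section{A sparse local--global principle with parameters}\label{s:lg}

Throughout this section (A1) holds. A parameter $\theta$ ranges over a neighborhood of $0$ in a Euclidean space, which we shrink when necessary. A \emph{family} is a function $u^\theta(z)$ that is smooth in $z$ and whose $z$-derivatives of all orders, including order zero, are continuous in $(\theta,z)$. Polynomial families are required to have bounded degree. A family $u^\theta$ has a \emph{local certificate} at $a\in\R^{\Delta_i}$ if, on a fixed neighborhood of $a$,
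\begin{equation}\label{e:local}
u^\theta=\sum_{l\ge0}g_{i,l}\sum_r(s^\theta_{lr})^2
\end{equation}
for finitely many families $s^\theta_{lr}$.

For $k\in[n]$, let $\chi_k^\theta\in\R[x_k]$ be monic of fixed positive degree, with real roots that depend continuously on $\theta$. Put
\begin{equation}\label{e:rho}
\rho_i^\theta=\sum_{k\in\Delta_i}(\chi_k^\theta)^2,\qquad\rho^\theta=\sum_i\rho_i^\theta .
\end{equation}

\begin{proposition}\label{p:lg}
Let $F_i^\theta\in\R[x_{\Delta_i}]$ be polynomial families with sum $F^\theta$. Suppose that $F^0\ge0$ on $K$, that its zero set $X$ in $K$ is finite and nonempty, and that $\rho^0=0$ on $X$. Suppose also that there are families of messages $\psi^\theta_{ij}$ such that each
\[
H_i^\theta=F_i^\theta+\sum_j\psi_{ij}^\theta
\]
has a local certificate at every point of $X_{\Delta_i}$. Then for every $\eta>0$ there is $\omega$ such that $F^\theta+\eta\rho^\theta\in Q^\omega$ for all sufficiently small $\theta$.
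\end{proposition}

We first show that positivity away from $X$ can be arranged without changing anything near $X$.

\begin{lemma}\label{l:split}
Let $G_i$ be continuous on $K_i$, and let $\sum_iG_i$ be nonnegative on $K$ with finite nonempty zero set $X$. Suppose that each $G_i$ vanishes on $X_{\Delta_i}$ and is positive on a punctured neighborhood of $X_{\Delta_i}$ in $K_i$. Then there are continuous messages $\varphi_{ij}$, vanishing near $X_{S_{ij}}$, such that $G_i+\sum_j\varphi_{ij}>0$ on $K_i\setminus X_{\Delta_i}$ for all $i$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. The node $m$ is a leaf of $T$. Let $j$ be its neighbor and put $S=S_{mj}$, $\Delta'=\bigcup_{i<m}\Delta_i$ and $G'=\sum_{i<m}G_i$. Let $K'\subseteq\R^{\Delta'}$ be the compact set defined by the constraints of the first $m-1$ cliques. The function $G'$ vanishes on $X_{\Delta'}$ and is positive on a punctured neighborhood of it in $K'$. Define
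\[
A(s)=\min\{G_m(z):z\in K_m,\ z_S=s\},\qquad
B(s)=\min\{G'(w):w\in K',\ w_S=s\},
\]
with $\min\varnothing=+\infty$. Both functions are lower semicontinuous, and $A+B>0$ off $X_S$.

Let $z\in K_m$ satisfy $z_S=x_S$ for some $x\in X$. Joining $z$ to $x_{\Delta'}$ shows that $G_m(z)\ge0$, with equality only if $z\in X_{\Delta_m}$. Similarly, if $w\in K'$ and $w_S\in X_S$, then $G'(w)\ge0$, with equality only if $w\in X_{\Delta'}$.

It follows that $A>0$ on a punctured neighborhood of $X_S$. Otherwise, points $z^r\in K_m$ with $G_m(z^r)\le0$ and $z^r_S\notin X_S$ would converge to some $z$ with $z_S\in X_S$. The previous paragraph would give $z\in X_{\Delta_m}$, contradicting the hypothesis on $G_m$. The same argument applies to $B$.

Thus $-B<0<A$ on $V\setminus X_S$ for an open set $V\supseteq X_S$. Every point outside $V$ has a neighborhood, at positive distance from $X_S$, on which $-B<c<A$ for some constant $c$. A partition of unity combines these constants with the constant $0$ on $V$. The result is a continuous function $\varphi$ that vanishes near $X_S$ and satisfies $-B<\varphi<A$ off $X_S$.

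Then $G_m-\varphi>0$ on $K_m\setminus X_{\Delta_m}$, and $G'+\varphi$ is nonnegative on $K'$ with zero set $X_{\Delta'}$. Set $\varphi_{jm}=\varphi$ and apply the induction hypothesis with $G_j+\varphi$ in place of $G_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lg}]
\emph{Step 1: polynomial messages at $\theta=0$.}
The local certificates give $H_i^0\ge0$ on $K_i$ near $X_{\Delta_i}$. Since $\sum_iH_i^0=F^0$, each $H_i^0$ vanishes on $X_{\Delta_i}$. The polynomial $\rho_i^0$ has finitely many real zeros, so Lemma~\ref{l:split} applies to $G_i=H_i^0+\frac\eta2\rho_i^0$ and gives messages $\varphi_{ij}$.

Let $N=4\sum_k\deg\chi^0_k$. For every $\delta>0$ there are polynomial messages $p_{ij}$ with
\begin{equation}\label{e:approx}
|\psi^0_{ij}+\varphi_{ij}-p_{ij}|\le\delta\,\dist(\cdot,X_{S_{ij}})^N
\end{equation}
on a ball containing the projections of $K_i$ and $K_j$ in its interior. To obtain them, subtract from $\psi^0_{ij}+\varphi_{ij}$ a polynomial with the same Taylor expansions of degree $N$ at the points of $X_{S_{ij}}$. The quotient of the difference by $\prod_{s\in X_{S_{ij}}}|\cdot-s|^N$ extends continuously, and we approximate it by the Weierstrass theorem.

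On $K_i$ we now have
\[
F_i^0+\sum_jp_{ij}+\eta\rho_i^0\ \ge\ \Big(G_i+\sum_j\varphi_{ij}\Big)+\frac\eta2\rho_i^0-m\delta\,\dist(\cdot,X_{\Delta_i})^N .
\]
Near $X_{\Delta_i}$, the function $\rho_i^0$ is bounded below by a positive multiple of $\dist(\cdot,X_{\Delta_i})^N$. Away from $X_{\Delta_i}$, the term in parentheses has a positive lower bound. We can therefore fix $\delta$ so that
\begin{equation}\label{e:pos}
F_i^0+\sum_jp_{ij}+\eta\rho_i^0>0\quad\text{on }K_i\setminus X_{\Delta_i},
\end{equation}
while this polynomial vanishes on $X_{\Delta_i}$.

\emph{Step 2: polynomial messages for all $\theta$.}
For $S\subseteq[n]$, let $\Gamma_S^\theta\subseteq\R^S$ be the finite grid of common zeros of the $\chi_k^\theta$, $k\in S$. For $b\in\Gamma_S^\theta$, write $u\equiv v$ at $b$ if $\partial^\alpha(u-v)(b)=0$ whenever each $\alpha_k$ is less than the multiplicity of $b_k$ as a root of $(\chi_k^\theta)^3$. By the Leibniz rule, this relation respects sums and products.

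Let $\Pi^\theta u$ be the tensor product Hermite interpolant of $u$. It is the unique polynomial of degree less than $3\deg\chi_k^\theta$ in each $x_k$ that satisfies $\Pi^\theta u\equiv u$ at all grid points. Its coefficients in Newton form are divided differences, which by the Hermite--Genocchi formula are integrals of derivatives of $u$. Hence $\Pi^\theta$ maps families on $\R^S$ to polynomial families, even where roots collide.

For an edge with overlap $S$, choose a smooth cutoff $\zeta$ equal to $1$ near $X_S$ and to $0$ near $\Gamma_S^0\setminus X_S$. Define
\[
p_{ij}^\theta=p_{ij}+\Pi^\theta\big[\zeta\,(\psi_{ij}^\theta-p_{ij})\big],\qquad
u_i^\theta=F_i^\theta+\sum_jp_{ij}^\theta,\qquad h_i^\theta=u_i^\theta+\eta\rho_i^\theta .
\]
By \eqref{e:approx}, all derivatives of $\psi^0_{ij}-p_{ij}$ of order less than $N$ vanish on $X_S$. Therefore $p_{ij}^0=p_{ij}$, and $h_i^0$ is the polynomial in \eqref{e:pos}. For small $\theta$, every point of $\Gamma^\theta_{\Delta_i}$ is close to a point of $\Gamma^0_{\Delta_i}$, and $u_i^\theta\equiv H_i^\theta$ at those close to $X_{\Delta_i}$. Since $\sum_ih_i^\theta=F^\theta+\eta\rho^\theta$, it remains to place $h_i^\theta$ in a fixed $Q_i^\omega$.

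\emph{Step 3: a certificate modulo the grid.}
The family $u_i^\theta$ has a local certificate at every $b\in\Gamma^0_{\Delta_i}\setminus X_{\Delta_i}$. If $b\in K_i$, then $u_i^0(b)=h_i^0(b)>0$ and we take a square root. If $b\notin K_i$, then $g_{i,l}(b)<0$ for some $l$, and we write $u_i^\theta=(u_i^\theta-Cg_{i,l})+Cg_{i,l}$ with $C>0$ so large that the first term is positive near $b$.

Take these certificates, together with those of $H_i^\theta$ at the points $b\in X_{\Delta_i}$. In the certificate at $b$, replace each $s^\theta_{lr}$ by $\Pi^\theta[\zeta_bs^\theta_{lr}]$, where $\zeta_b$ is a cutoff with small support that equals $1$ near $b$. Summing over $b$ gives a polynomial family $\sigma^\theta$ in a fixed $Q_i^{\omega'}$ such that $u_i^\theta\equiv\sigma^\theta$ at every point of $\Gamma^\theta_{\Delta_i}$.

Divide $u_i^\theta-\sigma^\theta$ successively by the monic polynomials $(\chi_k^\theta)^3$, $k\in\Delta_i$. The quotients $r_k^\theta$ are polynomial families, and the remainder vanishes by uniqueness of the interpolant. Hence
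\begin{equation}\label{e:mod}
h_i^\theta=\sigma^\theta+\sum_{k\in\Delta_i}(\chi_k^\theta)^2q_k^\theta,\qquad q_k^\theta=\eta+\chi_k^\theta r_k^\theta .
\end{equation}

\emph{Step 4: positive coefficients.}
Choose $c>0$ with $c\rho_i^0<1$ on $K_i$. For an integer $M\ge1$, put
\[
\kappa^\theta=(1-c\rho_i^\theta)^{2M},\qquad v^\theta=c\sum_{r=0}^{2M-1}(1-c\rho_i^\theta)^r,
\]
so that $\kappa^\theta+\rho_i^\theta v^\theta=1$. Then \eqref{e:mod} gives
\begin{equation}\label{e:final}
h_i^\theta=\kappa^\theta\sigma^\theta+\sum_{k\in\Delta_i}(\chi_k^\theta)^2\big(\kappa^\theta q_k^\theta+v^\theta h_i^\theta\big).
\end{equation}
On $K_i$ we have $\kappa^0>0$, $v^0\ge c$ and $h_i^0\ge0$. Thus $\kappa^0q_k^0+v^0h_i^0>0$ wherever $q_k^0>0$. The compact set $K_i\cap\{q_k^0\le0\}$ avoids $\Gamma^0_{\Delta_i}$, so $h_i^0$ and $\rho_i^0$ have positive lower bounds on it, and $\kappa^0\to0$ uniformly there as $M\to\infty$.

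For a fixed large $M$, all polynomials $\kappa^0q_k^0+v^0h_i^0$ are therefore positive on $K_i$. By Section~\ref{ss:cert}, the polynomials $\kappa^\theta q_k^\theta+v^\theta h_i^\theta$ have certificates of a common order for small $\theta$. Since $\kappa^\theta$ is a square, \eqref{e:final} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}

Clearly (b) implies (a). In view of Lemma~\ref{l:cde}, it remains to prove that (c) implies (b) and that (a) implies (c).

\subsection{Connected differences imply stability}\label{ss:stable}
Assume $\nu\le1$. Let $f^\theta=f+\theta$ for $\theta\in\cP_d$, and assign each monomial of $\theta$ to a fixed clique, so that $f^\theta=\sum_if_i^\theta$.

By (A2) and the implicit function theorem \cite{Fiacco}, each $x\in X$ continues smoothly to a Karush--Kuhn--Tucker point $x^\theta\in K$ of $f^\theta$, with the same active constraints and with smooth positive multipliers. Define
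\[
c^\theta=\min_{x\in X}f^\theta(x^\theta),\qquad
\chi_k^\theta(\tau)=\prod_{x\in X}(\tau-x_k^\theta)^2,\qquad
F_i^\theta=f_i^\theta-\frac{c^\theta}m-2\eta\rho_i^\theta,
\]
with $\rho_i^\theta$ as in \eqref{e:rho}. Note that $\rho^\theta$ vanishes to fourth order at each $x^\theta$. By (A2) and compactness, $f-f^*$ is bounded below on $K$ by a positive multiple of $\dist(\cdot,X)^2$. We can thus fix $\eta>0$ such that $F^0\ge0$ on $K$ with zero set $X$. We now construct the messages required by Proposition~\ref{p:lg}.

\emph{Messages near one minimizer.}
Fix $x\in X$. By Lemma~\ref{l:home}, there is a clique on which no other minimizer agrees with $x$. Make it the root of $T$. Assign each constraint $g$ active at $x$ to one clique that lists it, let $\lambda_g^\theta$ be its multiplier at $x^\theta$, and put
\[
\widehat F_i^\theta=F_i^\theta-\sum_{g\text{ assigned to }i}(\lambda_g^\theta-Cg)\,g .
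\]
The sum $\sum_i\widehat F_i^\theta$ has a critical point at $x^\theta$, with value $f^\theta(x^\theta)-c^\theta\ge0$. Its Hessian there is that of the Lagrangian plus $2C\sum_g\nabla g\nabla g^\top$. By the second order condition, this is positive definite for a fixed large $C$ and all small $\theta$.

We eliminate variables from the leaves to the root. Once functions $W_k^\theta$ have been defined for the children $k$ of $i$, put
\[
\Phi_i^\theta=\widehat F_i^\theta+\sum_{k\text{ child of }i}W_k^\theta .
\]
If $i$ has a parent $j$, write the variables of $\Delta_i$ as $(s,z)$, with $s$ indexed by $S_{ij}$, and let $W_i^\theta(s)$ be the local minimum of $\Phi_i^\theta(s,\cdot)$ near the corresponding subvector of $x$.

This is well defined by induction. At each stage, the sum of the remaining terms has a critical point with positive definite Hessian at the projection of $x^\theta$. The variables $z$ occur only in $\Phi_i^\theta$, so the implicit function theorem gives a family of local minimizers $z=\phi_i^\theta(s)$. Eliminating $z$ preserves the critical point and its value, and replaces the Hessian by a Schur complement, which is again positive definite.

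Taylor's formula with integral remainder gives, near $x_{\Delta_i}$,
\[
\Phi_i^\theta-W_i^\theta=\big|(M_i^\theta)^{1/2}\big(z-\phi_i^\theta(s)\big)\big|^2,
\]
where $M_i^\theta(s,z)$ is a family of positive definite matrices. At the root, with $z$ denoting all variables of the clique, it gives
\[
\Phi_i^\theta=\Big(\sqrt{f^\theta(x^\theta)-c^\theta}\Big)^2+\big|(M_i^\theta)^{1/2}(z-x^\theta_{\Delta_i})\big|^2 .
\]
The first square root is a family because only continuity in $\theta$ is required.

For each node $i$ with parent $j$, set $\psi_{ji}^\theta=W_i^\theta=-\psi_{ij}^\theta$ near $x_{S_{ij}}$. Then $F_i^\theta+\sum_k\psi_{ik}^\theta$ is one of the sums of squares above, plus the terms $(\lambda_g^\theta-Cg)g$ assigned to $i$. Each factor $\lambda_g^\theta-Cg$ is positive near $x_{\Delta_i}$, so this is a local certificate.

\emph{Compatibility.}
Suppose distinct minimizers $x,x'$ agree on an overlap $S_{ij}$. By Lemma~\ref{l:swap}, they agree on all cliques of one side of $ij$. That side contains the root of neither, and by (A3) none of its constraints is active. On that side, the two constructions therefore eliminate the same variables from the same functions $F_k^\theta$ near the same point. They define the same message near $x_{S_{ij}}$.

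The messages are thus well defined near the finite sets $X_{S_{ij}}$, and we extend them with cutoffs. Proposition~\ref{p:lg} gives an order $\omega_1$, which we take to be at least $2|X|$, such that
\begin{equation}\label{e:certificate}
f^\theta-c^\theta-\eta\rho^\theta\in Q^{\omega_1}\qquad\text{for all small }\theta .
\end{equation}

\emph{Exactness and flatness.}
Let $\omega\ge\omega_1$. By \eqref{e:certificate}, every feasible $y$ satisfies $L_y(f^\theta)\ge c^\theta+\eta L_y(\rho^\theta)\ge c^\theta$. Since $f^\theta$ takes the value $c^\theta$ on $K$, the relaxation is exact. Moreover, every optimal $y$ satisfies $L_y((\chi_k^\theta)^2)=0$ for all $k$.

Let $\Delta$ be a clique or an overlap. If $p\in\R[x_\Delta]$ satisfies $L_y(p^2)=0$ and $\deg p\le\omega-2$, then $L_y((x_kp)^2)=L_y(p\cdot x_k^2p)=0$ for $k\in\Delta$, by the Cauchy--Schwarz inequality. Hence, for $t\le\omega-1$ and $k\in\Delta$, all multiples of $\chi_k^\theta$ in $\R[x_\Delta]$ of degree at most $t$ lie in $\ker\M^t_\Delta(y)$. Modulo this kernel, every monomial of degree at most $t$ reduces to a polynomial of degree less than $2|X|$ in each variable. So $\rank\M^t_\Delta(y)$ is constant for $2n|X|\le t\le\omega-1$. This gives \eqref{e:flat} at level $\omega-1$ as soon as $\omega>2n|X|+\max_id_i$, and proves (b).

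\subsection{Disconnected differences imply instability}\label{ss:unstable}
We prove a stronger statement, which involves no sums of squares.

\begin{proposition}\label{p:unstable}
Assume {\rm(A1)--(A3)}. Let $D_1,D_2$ be distinct components of $D(x,x')$ for some $x,x'\in X$, and let $N\in\mathbb N$. Every neighborhood of $f$ in $\cP_d$ contains a polynomial $\tilde f$ that admits no decomposition
\begin{equation}\label{e:two}
\tilde f-\min_K\tilde f=h_1+h_2
\end{equation}
into polynomials of degree at most $N$ that are nonnegative on $K$, with $h_1$ independent of $x_{D_2}$ and $h_2$ independent of $x_{D_1}$.
\end{proposition}

\begin{proof}
Consider the four minimizers $x^{ab}$ in \eqref{e:four}. Every clique avoids $D_1$ or $D_2$, so on every clique each of these points agrees with another one. By (A3) and (A2), all constraints are strict at the four points and $\nabla^2f$ is positive definite there. The restriction of $f$ to the line through two of them has two strict local minima, so $d\ge4$. Write $\xi=x^{00}$ and $\xi'=x^{11}$.

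\emph{Step 1: isolating and coupling the two changes.}
Since $D_1$ and $D_2$ are connected, the nonnegative polynomial
\[
\sum_i|x_{\Delta_i}-\xi_{\Delta_i}|^2\,|x_{\Delta_i}-\xi'_{\Delta_i}|^2\in\cP_4
\]
vanishes exactly at the four points. After adding a small positive multiple of it to $f$, we may assume that they are the only minimizers.

Let $l_0,l_1,\dots,l_{r+1}$ be a shortest path in $G$ from $D_1$ to $D_2$. Then $r\ge1$, and $l_1,\dots,l_r$ lie outside $D=D_1\cup D_2$. Put $j=l_1$ and $k=l_r$, which may coincide, and let
\[
q=\frac12\sum_{l\notin D}(x_l-\xi_l)^2+\frac12\sum_{l\in D}\frac{(x_l-\xi_l)^2(x_l-\xi'_l)^2}{(\xi'_l-\xi_l)^2}
+\frac12\sum_{p=1}^{r-1}\big((x-\xi)_{l_p}-(x-\xi)_{l_{p+1}}\big)^2 .
\]
This nonnegative element of $\cP_4$ vanishes at the four points and has the same Hessian $E$ at all of them. The matrix $E$ is the identity plus the Laplacian of the path $l_1,\dots,l_r$, so $\gamma:=(E^{-1})_{jk}>0$. For $\lambda>0$, and with $e_j,e_k$ the coordinate vectors, define
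\begin{gather*}
H^{ab}=\nabla^2f(x^{ab})+\lambda E,\qquad e^{ab}=ae_j+be_k,\qquad w^{ab}=(H^{ab})^{-1}e^{ab},\\
J=\sum_{a,b}(-1)^{a+b}(e^{ab})^\top w^{ab},\qquad
\Theta^{ab}=(w^{1b}-w^{0b})^\top H^{ab}(w^{a1}-w^{a0}).
\end{gather*}
As $\lambda\to\infty$ we have $\lambda w^{ab}\to E^{-1}e^{ab}$, hence $\lambda J\to2\gamma$ and $\lambda\Theta^{ab}\to\gamma$. Thus $J$ and the four $\Theta^{ab}$ are nonzero rational functions of $\lambda$. Fix a small $\lambda>0$ at which none of them vanishes, and replace $f$ by $f+\lambda q$. Now $\nabla^2f(x^{ab})=H^{ab}$. Both modifications of $f$ can be made within the interior of the given neighborhood.

\emph{Step 2: three tied minimizers.}
Let $\phi_1(x_{l_0})$ and $\phi_2(x_{l_{r+1}})$ be the affine functions that take the values $a$ and $b$, respectively, at $x^{ab}$. Consider
\[
f^\varepsilon=f+\phi_1\cdot\big(\varepsilon(x_j-\xi_j)+\varepsilon^2\alpha\big)+\phi_2\cdot\big(\varepsilon(x_k-\xi_k)+\varepsilon^2\beta\big)\in\cP_d .
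\]
For bounded $\alpha,\beta$ and small $\varepsilon$, its global minimizers on $K$ are among the four local minimizers
\[
x^{ab}(\varepsilon)=x^{ab}-\varepsilon w^{ab}+O(\varepsilon^2).
\]
Their values are $f^*+\varepsilon^2v^{ab}(\varepsilon,\alpha,\beta)$, where $v^{ab}$ is smooth and
\[
v^{ab}(0,\alpha,\beta)=a\alpha+b\beta-\tfrac12(e^{ab})^\top w^{ab}.
\]
In particular, $v^{00}+v^{11}-v^{10}-v^{01}=-J/2$ at $\varepsilon=0$.

If $J<0$, we impose $v^{10}=v^{00}=v^{01}$. If $J>0$, we impose $v^{00}=v^{10}=v^{11}$. At $\varepsilon=0$, either choice is a nonsingular linear system for $(\alpha,\beta)$, and the fourth value exceeds the other three by $|J|/2$. The implicit function theorem gives solutions $\alpha(\varepsilon),\beta(\varepsilon)$, which we use from now on. In both cases there is a fixed pair $(a,b)$ such that $x^{ab}(\varepsilon)$, $x^{1-a,b}(\varepsilon)$ and $x^{a,1-b}(\varepsilon)$ are global minimizers of $f^\varepsilon$ for all small $\varepsilon$.

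\emph{Step 3: the contradiction.}
Suppose that $f^\varepsilon$ has a decomposition \eqref{e:two}, with terms $h_1^\varepsilon,h_2^\varepsilon$, for all small $\varepsilon>0$. These terms are uniformly bounded on $K$, which has nonempty interior, and their degrees are at most $N$. Along a sequence $\varepsilon\to0$ they therefore converge to polynomials $h_1,h_2$ with $h_1+h_2=f-f^*$.

Both terms are nonnegative on $K$ and vanish at the three interior minimizers, so their gradients vanish there too. The polynomial $h_2^\varepsilon$ is independent of $x_{D_1}$, and $x^{0b}$ and $x^{1b}$ differ only on $D_1$. Hence $\nabla h_2^\varepsilon$ vanishes at two points of the form
\[
x^{ab}-\varepsilon w^{0b}+O(\varepsilon^2)\qquad\text{and}\qquad x^{ab}-\varepsilon w^{1b}+O(\varepsilon^2).
\]
Subtract the two equations, divide by $\varepsilon$ and pass to the limit. Doing the same for $h_1^\varepsilon$, we obtain
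\[
\nabla^2h_2(x^{ab})\,(w^{1b}-w^{0b})=0,\qquad\nabla^2h_1(x^{ab})\,(w^{a1}-w^{a0})=0 .
\]
The two Hessians are symmetric and sum to $H^{ab}$. Therefore $\Theta^{ab}=0$, contrary to Step~1.
\end{proof}

Now let $\nu\ge2$ and let $\omega$ be any order. Take $\tilde f$ from Proposition~\ref{p:unstable} with $N=2\omega$. All constraints are strict at $x^{00}$, so by \eqref{e:dual} exactness for $\tilde f$ would give a certificate in $Q^\omega$. No clique meets both $D_1$ and $D_2$, so its terms could be grouped as in \eqref{e:two}. Hence (a) fails, and Theorem~\ref{t:main} is proved.

\begin{proof}[Proof of Corollary~\ref{c:size}]
We may assume $\nu\ge2$. Let $D_1,\dots,D_\nu$ be the components of some $D(x,x')$. The argument just given applies to the new cover, and shows that any two of these sets meet a common new clique. They remain connected in the new sparsity graph, so they define pairwise intersecting subtrees of the new clique tree. One clique therefore meets all $\nu$ of them.
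\end{proof}

\section{Proofs of Theorems~\ref{t:levels} and~\ref{t:lmi}}

\subsection{Sparse and dense flatness levels}
For a measure with support $X$, the rank of $\M^t_\Delta$ is the dimension of the space of functions on $X_\Delta$ given by polynomials of degree at most $t$. If this space is the same for $t-1$ and $t$, it is closed under multiplication by the coordinates and so contains all functions on $X_\Delta$. Thus $\rank\M^t_\Delta=\rank\M^{t-1}_\Delta$ if and only if every function on $X_\Delta$ has an interpolant of degree at most $t-1$.

For $x\in X$, take the cliques provided by Lemma~\ref{l:home}. On each of them, interpolate the indicator function of $x_{\Delta_i}$ with degree at most $t_{\rm sp}-1$. The product of these interpolants is the indicator function of $x$ on $X$. This proves the upper bound.

For the lower bound, let $D(x,x')$ have components $D_1,\dots,D_\nu$, and let $p$ interpolate the indicator function of $x$ on $X$. By Lemma~\ref{l:swap}, the polynomial
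\[
\tau\mapsto p\Big(x+\sum_l\tau_l(x'-x)\mathbf 1_{D_l}\Big)
\]
equals $\prod_l(1-\tau_l)$ on $\{0,1\}^\nu$. Multilinear reduction does not increase the degree and has a unique result, so $\deg p\ge\nu$. The remaining claims of Theorem~\ref{t:levels} follow from the two bounds and Theorem~\ref{t:main}. \qed

\subsection{The unperturbed problem}
Suppose that \eqref{e:mom} is exact. By \eqref{e:dual}, $f-f^*=\sum_ih_i$ with $h_i\in Q_i^\omega$. The polynomials $r_i=h_i-f_i+f^*/m$ sum to zero. Let $\psi_{ij}$ be the sum of the $r_k$ on the side of $ij$ that contains $i$. Then $\psi_{ij}=-\psi_{ji}$, so this polynomial depends only on $x_{S_{ij}}$, and $\sum_j\psi_{ij}=r_i$. Each $a\in X_{\Delta_i}$ is an interior zero of $h_i$ in $K_i$, so $\nabla^2h_i(a)\succeq0$. Hence $P_{ij}(s)=\nabla^2\psi_{ij}(s)$ satisfies \eqref{e:lmi}.

Conversely, let \eqref{e:lmi} hold strictly. Take $F_i=F_i^0$ and $F=F^0$ from Section~\ref{ss:stable}; their definition does not use $\nu\le1$. For an edge $ij$ with overlap $S$, let $\Phi$ be the sum of the $F_k$ on the side of $j$. For $x\in X$, the quantities $\Phi(x)$ and $\nabla_S\Phi(x)$ depend only on the entries of $x$ on that side. Since $F$ and $\nabla F$ vanish on $X$, they are also determined by the entries on the other side. By Lemma~\ref{l:swap}, they depend only on $s=x_S$.

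Near $s$, let $\psi_{ij}$ be the quadratic polynomial with value $\Phi(x)$, gradient $\nabla_S\Phi(x)$ and Hessian $P_{ij}(s)$ at $s$. Then $\psi_{ji}=-\psi_{ij}$, and we extend these messages with cutoffs. At $x_{\Delta_i}$, the function $F_i+\sum_j\psi_{ij}$ has value $F(x)=0$ and gradient $\nabla_{\Delta_i}F(x)=0$, and its Hessian is the positive definite matrix in \eqref{e:lmi}. By Taylor's formula it is locally a sum of squares of smooth functions. Proposition~\ref{p:lg}, applied to constant families, gives \eqref{e:certificate} at $\theta=0$. Exactness and flatness follow as in Section~\ref{ss:stable}, which proves Theorem~\ref{t:lmi}. \qed

\section{Examples}

\subsection{The counting test}
In \cite[\S5.2]{FF}, the polynomial $(x_1^2-1)^2+(x_2^2-1)^2+x_3^2+(x_4^2-1)^2$ is minimized with cliques $\{1,2\},\{2,3\},\{3,4\}$ and constraints $3-|x_{\Delta_i}|^2\ge0$. Assumptions (A1)--(A3) hold. There are eight minimizers, the clique ranks are $4,2,2$, and the overlap ranks are $2,1$. Since $8\ne8-3$, no order is stably exact.

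If the last term is replaced by $x_4^2$, there are four minimizers, with clique ranks $4,2,1$ and the same overlap ranks. Now $4=7-3$, so the relaxation is stably exact at some order. Unequal ranks alone therefore do not cause instability.

\subsection{Growth of the relaxation order}
Take variables $(s,u,t)$, cliques $\{s,u\}$ and $\{u,t\}$, and constraints $3-s^2-u^2\ge0$ and $3-u^2-t^2\ge0$. Let
\[
f^\varepsilon=(s^2-1)^2+(t^2-1)^2+\big(u+\varepsilon(1+s)^2-\varepsilon(1+t)^2\big)^2+2\varepsilon^2(1+s)^2(1+t)^2 .
\]
The terms containing both $s$ and $t$ cancel, so $f^\varepsilon\in\cP_4$. It is a sum of squares vanishing at $(-1,0,-1)$, so the dense relaxation of order two is exact for every $\varepsilon$. At $\varepsilon=0$ the sparse relaxation of order two is also exact, and the minimizers are the four atoms of \cite[\S5.1]{FF}.

For $0<\varepsilon\le\frac14$, we claim that sparse exactness requires
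\[
\omega\ge1+\frac1{4\pi\varepsilon}.
\]
Indeed, \eqref{e:dual} would give $f^\varepsilon=h_1(s,u)+h_2(u,t)$ with $h_i\in Q_i^\omega$. Since $h_1(-1,u)+h_2(u,-1)=u^2$, we have $h_1(-1,u)=u^2q(u)$, where $\deg q\le2\omega-2$ and $0\le q\le1$ on $[-1,1]$. The zeros $(-1,4\varepsilon,1)$ and $(1,-4\varepsilon,-1)$ of $f^\varepsilon$ force $q(4\varepsilon)=0$ and $q(-4\varepsilon)=1$. Bernstein's inequality for the trigonometric polynomial $2q(\sin\tau)-1$ gives
\[
2\le(2\omega-2)\cdot2\arcsin(4\varepsilon)\le8\pi\varepsilon(\omega-1),
\]
as claimed.

\subsection{Failure on an open set of symmetric problems}\label{ss:sym}
Let $u=(u_1,u_2)$. Take the cliques $\{s,u_1,u_2\}$ and $\{u_1,u_2,t\}$, the constraints $\frac32-s^2-|u|^2\ge0$ and $\frac32-t^2-|u|^2\ge0$, and
\[
f_1=(s^2-1)^2+\tfrac74|u|^2+s\,u^\top\!Au,\qquad f_2=(t^2-1)^2+t\,u^\top\!Bu,
\]
where $A=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. On $K$, the smallest eigenvalue of $\frac74I+sA+tB$ is $\frac74-\sqrt{s^2+t^2}\ge\frac74-\sqrt3>0$. The minimizers are therefore the four interior points $(\pm1,0,0,\pm1)$, and they are nondegenerate.

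The system \eqref{e:lmi} requires one matrix $P$ with
\[
\tfrac72I\pm2A+P\succeq0\qquad\text{and}\qquad\pm2B-P\succeq0
\]
for both signs. Testing the first pair on the eigenvectors of $A$ gives $\tr P\ge-3$. Testing the second pair on the eigenvectors of $B$ gives $\tr P\le-4$. By Theorem~\ref{t:lmi}, no sparse relaxation is exact. The obstruction is the classical failure of the Riesz interpolation property for the semidefinite order.

The problem is invariant under the group generated by
\[
(s,u_1,u_2,t)\mapsto(s,u_1,-u_2,-t)\qquad\text{and}\qquad(s,u_1,u_2,t)\mapsto(-s,u_2,u_1,t).
\]
This group permutes the four minimizers transitively and contains $(s,u,t)\mapsto(s,-u,t)$. Every invariant objective near $f$ in $\cP_4$ therefore has four nondegenerate interior minimizers, all with $u=0$. The two trace bounds change only slightly, so the contradiction persists. On this open set of invariant quartics the sparse hierarchy never converges finitely, while the dense one always does.

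\subsection{Stability can require large semidefinite programs}\label{ss:lrs}
Take the cliques $\{u_{j-1},s_j,u_j\}$ for $j\in[k]$, the constraints $3-|x_{\Delta_j}|^2\ge0$, and
\[
f=u_0^2+\sum_{j=1}^k\big[(s_j^2-1)^2+u_j^2\big].
\]
The sparse relaxation of order two is exact. There are $2^k$ minimizers, $\nu=k$ and $t_{\rm sp}=2$, so both bounds in Theorem~\ref{t:levels} give $t_{\rm den}=k+1$.

\begin{proposition}
There is $c>0$ such that the following holds for $k=q^2$ and all large integers $q$. Let $\mathcal C$ be a closed convex set of linear functionals on $\cP_4$ with $\inf_{L\in\mathcal C}L(\tilde f)=\min_K\tilde f$ for all $\tilde f$ near $f$. If $\mathcal C$ is an affine image of the solution set of a linear matrix inequality of size $N$, then $N\ge2^{q^c}$.
\end{proposition}

\begin{proof}
We rescale the familiar encoding of subset sum by partial sums along a chain; see, for example, \cite{CP}. For $a\in\R^k$, $b\in\R$ and $\delta>0$, put
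\[
\tilde f=(u_0+\delta b)^2+\sum_{j=1}^k\big[(s_j^2-1)^2+(u_j-\delta u_{j-1}-\delta^{j+1}a_js_j)^2\big]+\delta u_k^2 .
\]
Its zeros are the points with $s\in\{\pm1\}^k$, $a^\top s=b$ and $u_j=\delta^{j+1}(a_1s_1+\dots+a_js_j-b)$. For small $\delta$ they lie in $K$, and $\tilde f$ is as close to $f$ as we wish.

The set $\mathcal C$ and the convex hull of the evaluations at points of $K$ have the same support function near $-\tilde f$. The faces on which they minimize $\tilde f$ are the subdifferentials of this function, so they coincide. Projecting this face onto the first moments of $s$ shows that $\operatorname{conv}\{s\in\{\pm1\}^k:a^\top s=b\}$, if nonempty, has a semidefinite lift of size $N$.

As in \cite{PV}, one such polytope projects onto the correlation polytope
\[
\operatorname{conv}\{zz^\top:z\in\{0,1\}^q\}.
\]
To see this, take the $q^2$ binary variables $z_i$, $v_{ij}$ and $w_{ij}$, where $i<j$. The equations $z_i+z_j-2v_{ij}-w_{ij}=0$ have exactly one solution for each $z$, and it satisfies $v_{ij}=z_iz_j$. Their left sides are integers of absolute value at most $3$, so they are equivalent to the single equation obtained by weighting them with distinct powers of $4$. An affine change of variables passes from $\{0,1\}$ to $\{\pm1\}$. Finally, Lee, Raghavendra and Steurer \cite{LRS} proved that, for some $c>0$ and all large $q$, every semidefinite lift of the correlation polytope has size at least $2^{q^c}$.
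\end{proof}

\subsection{Necessity of the assumption on active constraints}\label{ss:A3}
Take the cliques $\{s,u\}$ and $\{u,t\}$, the objective $f=(s^2-1)^2+\frac12su+t$, and
\[
g_1=3-s^2-u^2,\qquad g_2=(t-u,\ t+u,\ 3-u^2-t^2).
\]
On $K$ we have $f\ge(s^2-1)^2+(1-\frac{\sqrt3}2)t$ and $t\ge|u|$. The minimizers are thus $(\pm1,0,0)$, and $\nu=1$. At each of them the active constraints $t\pm u\ge0$ have independent gradients and multipliers $\frac14$ and $\frac34$ in some order, and $\partial_s^2f=8$. So (A1) and (A2) hold, but (A3) fails.

If some relaxation were exact, \eqref{e:dual} would give a polynomial $p$ such that $(s^2-1)^2+\frac12su+p(u)$ is nonnegative on $K_1$ and vanishes at the interior points $(\pm1,0)$. This requires both $p'(0)=-\frac12$ and $p'(0)=\frac12$. Without (A3), therefore, condition (c) does not even imply finite convergence of the unperturbed problem.

\end{document}
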